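# Active Learning of Intersections of Halfspaces Provably Succeeds via Contractive Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the Gaussian distribution, a pool-based active learner can learn one homogeneous halfspace in $\mathbb R^d$ with about $d\log(1/\varepsilon)$ labels, while a passive learner needs $\Omega(d/\varepsilon)$. To our knowledge, no comparable worst-case guarantee from a pool of polynomial size was known for an intersection of even two halfspaces. We give one for every number $k$ of homogeneous halfspaces. If the positive class has mass $p$, our learner uses about $k^3d\,(1/p+\log(k/\varepsilon))+2^{O(k)}$ labels. Its pool size and running time are $\mathrm{poly}(d)\,(k/\varepsilon)^{O(k)}$. It needs no assumption on the angles between the halfspaces or on the sizes of the facets. The main step recovers the relevant directions of an arbitrary convex cone at an exponential rate, by repeatedly contracting the sampling distribution according to the first two moments of the positive examples. We also prove a lower bound for each of the three terms. For fixed $k$ and targets of constant mass, the label complexity is $\Theta(d\log(1/\varepsilon))$, and it is attained in polynomial time.

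## 1 Introduction

An active learner inspects a pool of unlabeled points and pays only for the labels it requests. The standard example of its power is a homogeneous halfspace under a spherically symmetric distribution. There, querying near the current boundary reduces the number of labels from order $d/\varepsilon$ to order $d\log(1/\varepsilon)$ (Freund et al., 1997; Dasgupta et al., 2009; Balcan & Long, 2013).

The next natural class consists of intersections of halfspaces, which are among the simplest classifiers with a hidden layer. They have been studied at length in the passive model and with synthesized queries. The arguments for one halfspace do not carry over to them, for two reasons. A negative label does not say which halfspace was violated. Moreover, a halfspace may remove only a thin sliver from the intersection of the others, so that almost all points near the boundary say nothing about it. This leaves two questions.

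> **Central Questions**
> 1. Can every intersection of $k$ homogeneous halfspaces of constant mass be learned, from a polynomial pool, with a number of labels logarithmic in $1/\varepsilon$?
> 2. Can this be done in polynomial time, with a number of labels linear in the dimension?

### 1.1 Our Contribution

We answer both questions affirmatively for every fixed $k$, under the Gaussian distribution.

Our learner does not assign negative examples to halfspaces. It keeps a centered Gaussian sampling distribution and contracts it along the directions that the positive examples reveal. The accepted points are nearly orthogonal to the directions found so far, so their labels depend more and more on the directions still missing.

- **Feature learning at an exponential rate.** Take any convex cone whose normals span $k$ dimensions. We find a subspace of dimension $O(k)$ within distance $\zeta$ of *every* unit normal, using about $k^3d\,(1/p+\log(1/\zeta))$ labels (Theorem 3.1).
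- **Exponential label savings.** We learn any intersection of $k$ homogeneous halfspaces with about $k^3d\,(1/p+\log(k/\varepsilon))+2^{O(k)}$ labels (Theorem 3.2). The term exponential in $k$ depends on neither $d$ nor $\varepsilon$.
- **Lower bounds.** Every learner needs $\Omega(kd\log(1/\varepsilon))+2^{\Omega(k)}$ labels for small $\varepsilon$. With a pool of size $N$, it also needs $\Omega(d/(p\log N))$ labels (Theorem 3.3).

The analysis rests on the following geometric fact.

> **Nearly Isotropic Cones**
> Suppose a standard Gaussian conditioned on a convex cone has second-moment matrix close to the identity. Then the cone has constant mass, and each of its normals has constant correlation with the conditional mean. The constants depend on neither the dimension nor the number of facets.

### 1.2 Related Work

**Active Learning.** For one homogeneous halfspace under an isotropic log-concave distribution, Balcan & Long (2013) use $O((d+\log(1/\delta)+\log\log(1/\varepsilon))\log(1/\varepsilon))$ labels, building on Balcan et al. (2007). Sharma (2026) treats far more general marginals, also for one halfspace, by a simulation whose pool can be exponential in $d$. For richer classes, Friedman (2009) and Balcan et al. (2010) prove exponential rates under regularity conditions, with constants that depend on the target.

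Homogeneity is needed for such savings. For Gaussian halfspaces with a bias, Diakonikolas et al. (2024) show that a pool of size $N$ forces $\widetilde\Omega(d/(\varepsilon\log N))$ labels. Our third lower bound adapts their counting argument.

**Intersections of Halfspaces.** Passive learners under spherical distributions include those of Blum & Kannan (1997) and Klivans et al. (2008). The closest to ours is that of Vempala (2010), who finds the relevant subspace by principal component analysis of the positive examples and learns in time $\mathrm{poly}(d)(k/\varepsilon)^{O(k)}$. We keep this running time and make the number of labels logarithmic in $1/\varepsilon$. Recent passive work handles noise (Tikhonov & Vasilyan, 2026; Diakonikolas et al., 2026).

With synthesized queries, facets can be found by binary search (Baum, 1991; Kwek & Pitt, 1998; Goldberg & Kwek, 2000). Simulating such queries directly takes a pool exponential in $d$. We use this classical method only after reducing the dimension, together with finite differences at a random point as in Lee et al. (2018).

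**Rescaling.** Widening a cone by linear maps is the idea behind the rescaling algorithms for linear programming of Betke (2004) and Dunagan & Vempala (2008). Those algorithms are told which constraint is violated. Localization by Gaussian rejection sampling appears in Diakonikolas et al. (2018). Refitting a sampler to its successes is the cross-entropy method (Rubinstein, 1999), and Hristache et al. (2001) repeatedly shrink a kernel along an estimated index space.

## 2 Problem Settings

**Notations.** We write $\gamma$ for the standard Gaussian measure on $\mathbb R^d$. The one-dimensional density and distribution function are $\phi$ and $\Phi$, and $\bar\Phi=1-\Phi$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\Pi_V$ is orthogonal projection onto $V$. The letters $c$ and $C$, and the constants in $O(\cdot)$ and $\Omega(\cdot)$, are positive absolute constants unless stated otherwise. Running time counts real arithmetic operations, with polynomial cost for eigendecompositions.

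### 2.1 Data Distribution

**Definition 2.1.** A *cone* is a closed convex cone $K\subsetneq\mathbb R^d$ of positive *mass* $\gamma(K)$. Its *normals* are the elements of
$$K^*=\{u:\ u\cdot x\ge0\text{ for all }x\in K\},$$
and its *rank* is $\dim\operatorname{span}K^*$. For $1\le k\le m$, the class $\mathcal C(m,k)$ consists of the cones
$$K=\{x:\ u_i\cdot x\ge0,\ i=1,\dots,m\},\qquad \|u_i\|=1,$$
of rank at most $k$. Repeated normals are allowed.

Thus $\mathcal C(k,k)$ contains every intersection of $k$ homogeneous halfspaces that has positive mass. Every cone has mass at most $1/2$.

The pool is an i.i.d. sequence from $\gamma$. Querying a pool point reveals whether it lies in the unknown target $K$, in which case it is *positive*. The error of an output $\widehat K$ is $\gamma(K\triangle\widehat K)$. The learner is not told $p=\gamma(K)$.

### 2.2 Querying Algorithms

**Sampling Setting.** The learner keeps a matrix $A$ with $\|A\|\le1$ and $\det A>0$. It accepts a fresh pool point $x$ with probability
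$$\exp\!\big(-\tfrac12(\|A^{-1}x\|^2-\|x\|^2)\big).\tag{1}$$
The overall acceptance rate is $\det A$. For an accepted point, $z=A^{-1}x$ is standard Gaussian, and $x$ is positive exactly when $z$ lies in $K_A=A^{-1}K$. The normals of $K_A$ are the vectors $A^\top u$ with $u\in K^*$.

**Algorithm 1 (Contractive Sampling).** The input is $(k,\zeta,\delta)$. Set $A=I$ and
$$\xi=\frac1{100k},\qquad J=\lceil14\ln(1/\zeta)\rceil,\qquad \bar d=d+\ln\frac{kJ}{\delta},\qquad n=\lceil Ck^2\bar d\,\rceil .$$
Repeat the following until $J$ axis steps have been made.

1. Query points accepted by (1) until $n$ of them are positive. Let $\widehat\mu$ and $\widehat M$ be the averages of $z$ and $zz^\top$ over these $n$ points.
2. Form $B$ from $I-\widehat M$ by setting all eigenvalues below $4\xi$ to zero.
3. If $\operatorname{tr}B\ge1/20$, call this a *widening step*. Otherwise call it an *axis step*, and replace $B$ by $3\widehat\nu\widehat\nu^\top$, where $\widehat\nu=\widehat\mu/\|\widehat\mu\|$.
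4. Set $A\leftarrow A(I+B)^{-1/2}$.

Return the span $V$ of the left singular vectors of $A$ whose singular values are at most $\zeta$.

**Probing Setting.** The full learner sets
$$s=\frac{\varepsilon\delta}{C_1m},\qquad \omega=s^{16},\qquad\zeta=s^{23},$$
where $C_1$ is a large constant. Once $V$ is known, we identify it with $\mathbb R^r$ through an orthonormal basis $\mathbf e_1,\dots,\mathbf e_r$. To *probe* $v\in V$ is to query the first fresh pool point $x$ with $\|\Pi_Vx-s^4v\|\le\zeta$.

Given a unit vector $w\in V$, define $\widehat f(y)$ by bisection of $[-s^{-3},s^{-3}]$. At the midpoint $t$, probe $y+tw$. Keep the lower half if the answer is positive, and the upper half otherwise. When the interval has length at most $\omega$, return its midpoint.

**Algorithm 2 (Learning the Intersection).** The input is $(m,k,\varepsilon,\delta)$.

1. Query pool points until $n_0=\lceil C\ln(8/\delta)\rceil$ are positive. If $\lceil2n_0/\varepsilon\rceil$ queries do not suffice, return $\emptyset$.
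2. Run Algorithm 1 on $(k,\zeta,\delta/8)$ to obtain $V$. Query fresh pool points until one, $x_0$, is positive. Set $w=\Pi_Vx_0/\|\Pi_Vx_0\|$ and $\mathcal A=\emptyset$.
3. Repeat at most $m+1$ times:
   - Probe every vertex of $P=\{v\in[-1,1]^r:\ \widehat a\cdot v\le-s^3\text{ for all }\widehat a\in\mathcal A\}$.
   - If no answer is negative, return $\widehat K=\{x\in\mathbb R^d:\ \widehat a\cdot x\le0\text{ for all }\widehat a\in\mathcal A\}$.
   - Otherwise take a negative vertex $v$ and draw $y$ uniformly from $v+[-s^7,s^7]^r$. Add to $\mathcal A$ the vector with coordinates $\widehat a_l=s^{-10}\big(\widehat f(y+s^{10}\mathbf e_l)-\widehat f(y)\big)$.

## 3 Theoretical Results

The first result concerns the relevant directions alone. The cone need not be polyhedral.

**Theorem 3.1 (Feature Learning Stage).** *Let $K$ be a cone of rank at most $k$ and mass $p$. Let $0<\zeta\le p$ and $0<\delta\le1/2$. With probability at least $1-\delta$, Algorithm 1 satisfies the following.*

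1. *It returns $V$ with $\dim V=O(k)$ and $\operatorname{dist}(u,V)\le\zeta\|u\|$ for every $u\in K^*$.*
2. *It uses $O\big(k^3\bar d\,(1/p+\log(1/\zeta))\big)$ labels.*
3. *It uses $\bar d\,\zeta^{-O(k)}$ pool points and time $\mathrm{poly}(\bar d)\,\zeta^{-O(k)}$.*

The first statement includes normals whose facets are arbitrarily small. It allows the rest of the learning to take place in dimension $O(k)$.

**Theorem 3.2 (Learning the Intersection).** *Let $K\in\mathcal C(m,k)$ have mass $p$, and let $0<\varepsilon,\delta\le1/2$. Put $L=\ln\frac m{\varepsilon\delta}$. With probability at least $1-\delta$, Algorithm 2 has error at most $\varepsilon$ and uses*
$$O\!\left(k^3\Big(d+\ln\frac{kL}\delta\Big)\Big(\frac1{\max\{p,\varepsilon\}}+L\Big)+mkL\right)+\Big(\frac{2m}k\Big)^{O(k)}$$
*labels, $d\,(m/(\varepsilon\delta))^{O(k)}$ pool points, and time $\mathrm{poly}(d)\,(m/(\varepsilon\delta))^{O(k)}$. Its output is empty or is an intersection of at most $m$ homogeneous halfspaces.*

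For $m=k$, the bound pays separately for accuracy, for the number of facets, and for the rarity of the positive class. Each of these costs is unavoidable.

**Theorem 3.3 (Lower Bounds).** *Suppose a learner makes at most $Q$ queries, and has error at most $\varepsilon$ with probability at least $0.9$ on every target in the stated family.*

1. *Take the targets in $\mathcal C(k,k)$ of mass at least $1/3$. If $d\ge2k+2$ and $\varepsilon\le(2k)^{-C}$, then $Q=\Omega(kd\log(1/\varepsilon))$.*
2. *Take the same targets. If $d\ge k\ge3$ and $\varepsilon\le2^{-Ck}$, then $Q=\Omega(e^{k/16})$.*
3. *Take the targets in $\mathcal C(2,2)$ of mass in $[p,2p]$, where $2\varepsilon\le p\le c$. If the pool has at most $N$ points, $N\ge d/p$, and $d\ge C\ln N$, then $Q=\Omega(d/(p\log N))$.*

*The first two bounds also hold when arbitrary points of $\mathbb R^d$ may be queried.*

A passive learner needs $\Omega(d/\varepsilon)$ labels already for one halfspace (Long, 1995). Combining this with Theorems 3.2 and 3.3 answers the two questions.

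**Corollary 3.4 (Label Complexity).** *Fix $k$ and $p_0\in(0,1/3]$, and let $\delta=0.1$. Let $\varepsilon$ be small enough in terms of $k$, and let $d\ge\max\{2k+2,\ln\ln(1/\varepsilon)\}$. For intersections of $k$ homogeneous halfspaces of mass at least $p_0$, the following hold with constants depending only on $k$ and $p_0$.*

- *Passive learning requires $\Omega(d/\varepsilon)$ labels.*
- *Active learning has label complexity $\Theta(d\log(1/\varepsilon))$, attained with pool size and time polynomial in $d$ and $1/\varepsilon$.*

## 4 Proof Sketch

This section states the main lemmas. Complete proofs are in the appendices. There are three difficulties.

- Labels do not identify a violated halfspace. We therefore look for one contraction that shortens all the normals $A^\top u$ at once.
- Contractions can make positives rare. We use the logarithm of the positive mass as a potential, which the widening steps restore.
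- Facets may be almost parallel. The last stage uses a probability estimate that does not depend on their angles.

### 4.1 Moment Analysis of the Positive Class

Let $z$ be a standard Gaussian conditioned on a cone $K$. Put $\mu=\mathbb Ez$ and $M=\mathbb Ezz^\top$.

**Lemma 4.1.** *If $K$ has rank at most $k$, then $I-M$ has trace zero and rank at most $k$. If also $\|I-M\|\le1/10$, then:*

1. *$\|\mu\|\le1.05$, and $u\cdot\mu\ge0.67$ for every unit normal $u$;*
2. *$\gamma(K)\ge c_0$ for an absolute constant $c_0>0$.*

Since the trace is zero, a cone that is not nearly isotropic has directions in which the positives have second moment below one. Contracting the sampler along those directions raises the positive mass.

### 4.2 Contraction Analysis

**Lemma 4.2.** *Consider a step of Algorithm 1 that changes $A$ to $A'$. Put $q=\gamma(K_A)$ and $q'=\gamma(K_{A'})$. If $n\ge Ck^2(d+\ln(1/\delta'))$, then, conditionally on the past, the following hold with probability at least $1-\delta'$.*

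- *In a widening step, $\ln(q'/q)\ge\operatorname{tr}B/(200k)$.*
- *In an axis step, $q\ge c_0$ and $\ln(q'/q)\ge-1$. Moreover, $\|A'^\top u\|^2\le\frac34\|A^\top u\|^2$ for every $u\in K^*$.*

No step lengthens a normal, so $O(\log(1/\zeta))$ axis steps suffice. The mass cannot exceed one, so the widening steps have total trace $O(k\log(1/\zeta))$. This one estimate bounds the number of steps, the rejection rate and the dimension of $V$.

### 4.3 Facet Recovery and Test Error Analysis

Define
$$a_i=-\frac{\Pi_Vu_i}{u_i\cdot w},\qquad f(v)=\max_i\,a_i\cdot v .$$
When every $u_i\cdot w$ is positive, $K\cap V=\{v\in V:f(v)\le0\}$ and $f(v+tw)=f(v)-t$.

**Lemma 4.3.** *Suppose $p\ge\varepsilon/4$ and $V$ satisfies Theorem 3.1(1). With probability at least $1-\delta/4$:*

1. *$u_i\cdot w\ge s^2$ and $1\le\|a_i\|\le s^{-2}$ for all $i$;*
2. *every probe of a point $v$ is positive if $f(v)<-\omega$, and negative if $f(v)>\omega$.*

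Bisection therefore evaluates $f$. Near a negative vertex of $P$, the gradient of $f$ is a vector $a_i$ that has not been found yet. When no vertex is negative, convexity certifies all of $P$.

## 5 Extensions and Limitations

**Extension to Convex ReLU Networks.** Let $F$ be a bias-free feedforward network with $S\ge1$ ReLU units and any depth, whose weights after the first layer are nonnegative. Suppose $K=\{x:F(x)\le v\cdot x\}$ has mass $p\in(0,1)$.

Replacing each ReLU by either zero or the identity gives a linear function bounded above by $F$. At every $x$, one such choice attains $F(x)$. Hence $K\in\mathcal C(2^S,S+1)$. For fixed $S$ and $\delta$, Theorem 3.2 learns $K$ in polynomial time with
$$O\big((d+\log\log(1/\varepsilon))(1/p+\log(1/\varepsilon))\big)$$
labels. No condition number enters the bound.

**Extension to Other Marginals.** Labels depend only on the direction of a point. By resampling the radius, all upper bounds hold under any spherically symmetric distribution with no atom at the origin. They also hold under any known invertible linear image of such a distribution.

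**What Remains Open.** The coefficient of $d\log(1/\varepsilon)$ lies between $k$ and $k^3$. For fixed $k$, the term $d/p$ is determined up to a factor $\log N$. We do not know whether the exponent $O(k)$ in the pool size is needed. Our proofs use noiseless labels and Gaussian structure, and do not cover general log-concave marginals.

## 6 Conclusion

Under the Gaussian distribution, the exponential label savings known for one homogeneous halfspace extend to intersections of any fixed number of them. For targets of constant mass, the dependence on the dimension and the accuracy is optimal. The method contracts the sampler until the positives are nearly isotropic, at which point one further contraction makes progress on every facet together.

## Appendix A: Proofs of Main Results

### A.1 Preliminary Facts

**Fact A.1** (Karlin et al., 1961). A nonnegative random variable $X$ with a log-concave density satisfies $\mathbb EX^2\le2(\mathbb EX)^2$.

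**Fact A.2** (Gaussian isoperimetry; Borell, 1975). If a closed set has Gaussian measure at least $q$, then the points within distance $1$ of it have measure at least $\Phi(\Phi^{-1}(q)+1)$.

**Fact A.3.** Let $z_1,\dots,z_n$ be i.i.d. from $\gamma$ conditioned on a convex set, with mean $\mu$ and covariance $\Sigma$. Let $\eta\in(0,1)$ and $n\ge C\eta^{-2}(d+\ln(1/\delta'))$. With probability at least $1-\delta'$,
$$\Big\|\frac1n\sum_i z_i-\mu\Big\|\le\eta,\qquad\Big\|\frac1n\sum_i(z_i-\mu)(z_i-\mu)^\top-\Sigma\Big\|\le\eta .$$

Indeed, the conditioned law is a $1$-Lipschitz image of $\gamma$ (Caffarelli, 2000), so $z_i-\mu$ is sub-Gaussian with an absolute constant. The first bound follows by a union bound over a $1/2$-net of the sphere. The second is Theorem 5.39 and Remark 5.40 of Vershynin (2012).

### A.2 Moment Analysis of the Positive Class

*Proof of Lemma 4.1.* Let $g\sim\gamma$ and $q=\gamma(K)$. The event $g\in K$ is independent of $\|g\|$, so $\operatorname{tr}M=d$. The event depends only on the projection of $g$ onto $E=\operatorname{span}K^*$. After conditioning, the projection onto $E^\perp$ is still standard Gaussian and independent of the projection onto $E$. Hence $I-M$ vanishes on $E^\perp$ and has rank at most $k$.

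Now assume $\|I-M\|\le1/10$. Since $\mu\mu^\top\preceq M$, we have $\|\mu\|\le\sqrt{1.1}<1.05$. For a unit normal $u$, the variable $u\cdot z$ is nonnegative. It is log-concave, being a marginal of a log-concave law. Fact A.1 gives
$$u\cdot\mu\ge\sqrt{u^\top Mu/2}\ge\sqrt{0.45}>0.67 .$$
This proves (1).

For (2), put $\nu=\mu/\|\mu\|$, so that $u\cdot\nu>1/2$ for every unit normal. Write $x=t\nu+y$ with $y\perp\nu$. Then
$$K=\{t\ge\tau(y)\},\qquad\tau(y)=\sup_{u\in K^*,\ \|u\|=1}\frac{-u\cdot y}{u\cdot\nu},$$
and $\tau$ is $2$-Lipschitz.

We claim that $\tau\ge0$. For $v\in K$ and $h\ge0$ we have $K+hv\subseteq K$. Therefore
$$q\ge\gamma(K+hv)=\mathbb E\big[\mathbf 1_K(g)\,e^{-h\,v\cdot g-h^2\|v\|^2/2}\big],$$
with equality at $h=0$. Differentiating there gives $v\cdot\mu\ge0$. So $t\ge0$ throughout $K$, which proves the claim.

Let $y$ be standard Gaussian on $\nu^\perp$, and write $\tau=\tau(y)$. Then $q=\mathbb E\,\bar\Phi(\tau)$. We use the identity $\int_\tau^\infty(t^2-1)\phi(t)\,dt=\tau\phi(\tau)$, the bound $\phi(\tau)\ge\tau\bar\Phi(\tau)$, and $\tau\ge0$. They give
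$$\frac q{10}\ge q\,(\nu^\top M\nu-1)=\mathbb E[\tau\phi(\tau)]\ge\mathbb E[\tau^2\bar\Phi(\tau)]\ge\mathbb E[\bar\Phi(\tau)\mathbf 1_{\tau>1}].$$
Hence
$$0.9q\le\mathbb E[\bar\Phi(\tau)\mathbf 1_{\tau\le1}]\le\tfrac12\Pr(\tau\le1),$$
and in particular $\Pr(\tau\le1)\ge q$. Fact A.2 and the Lipschitz bound now give
$$q\ge\bar\Phi(3)\Pr(\tau\le3)\ge\bar\Phi(3)\,\Phi(\Phi^{-1}(q)+1).$$
Since $\Phi(a+1)/\Phi(a)\to\infty$ as $a\to-\infty$, this forces $q\ge c_0$. ∎

### A.3 Contraction Analysis

*Proof of Lemma 4.2.* Let $\mu$ and $M$ be the moments for the cone $K_A$. Condition on the event of Fact A.3 with $\eta=\xi/8$. For every unit vector $v$,
$$|v^\top(\widehat M-M)v|\le\tfrac\xi8(1+2|v\cdot\mu|)\le\tfrac\xi8(2+v^\top Mv).$$
If $v^\top\widehat Mv\le1$, this implies $v^\top Mv\le2$. Consequently
$$\min\{v^\top Mv,\ v^\top\widehat Mv\}\le1\quad\Longrightarrow\quad|v^\top(\widehat M-M)v|\le\xi.\tag{2}$$

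In either kind of step, $q'$ is the measure of $K_A$ under $\mathcal N(0,(I+B)^{-1})$. Thus
$$q'=q\,\sqrt{\det(I+B)}\ \mathbb E\,e^{-z^\top Bz/2},$$
where $z$ is Gaussian conditioned on $K_A$. Jensen's inequality gives
$$\ln(q'/q)\ge\tfrac12\ln\det(I+B)-\tfrac12\operatorname{tr}(BM).\tag{3}$$

**Widening step.** Let $(\lambda_i,v_i)$ be the nonzero eigenpairs of $B$. Then $\lambda_i\ge4\xi$ and $v_i^\top\widehat Mv_i=1-\lambda_i$. By (2), $v_i^\top Mv_i\le1-\frac34\lambda_i$. Using $\ln(1+\lambda)\ge\lambda-\lambda^2/2$ in (3),
$$\ln(q'/q)\ge\frac18\sum_i\lambda_i^2\ge\frac\xi2\operatorname{tr}B=\frac{\operatorname{tr}B}{200k}.$$

**Axis step.** Let $\beta_1\ge\dots\ge\beta_j>0$ be the positive eigenvalues of $I-M$. By Lemma 4.1, $j\le k$. For a unit vector $v$ in the span of the first $i$ eigenvectors, (2) gives $v^\top(I-\widehat M)v\ge\beta_i-\xi$. By the Courant–Fischer theorem, the $i$-th largest eigenvalue of $I-\widehat M$ is at least $\beta_i-\xi$.

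In an axis step, the eigenvalues of $I-\widehat M$ that are at least $4\xi$ sum to less than $1/20$. Hence
$$\sum_i\beta_i\le\frac1{20}+5k\xi=\frac1{10}.$$
Since $\operatorname{tr}(I-M)=0$, it follows that $\|I-M\|\le1/10$. Lemma 4.1 then gives $q\ge c_0$.

With $B=3\widehat\nu\widehat\nu^\top$, inequality (3) gives $\ln(q'/q)\ge\ln2-1.65>-1$.

Finally, $\|\widehat\mu-\mu\|\le0.01$. So every unit normal $\tilde u$ of $K_A$ satisfies $\tilde u\cdot\widehat\nu\ge0.66/1.06>0.6$, and
$$\|(I+B)^{-1/2}\tilde u\|^2=1-\tfrac34(\tilde u\cdot\widehat\nu)^2\le\tfrac34 .$$
Since $A'^\top u=(I+B)^{-1/2}A^\top u$, the last claim follows. ∎

*Proof of Theorem 3.1.* Put $\Lambda=J+\ln(1/\zeta)=O(\log(1/\zeta))$ and $T=J+\lceil4000k\Lambda\rceil$. Let $A_t$ be the matrix at the start of step $t$, and let $q_t=\gamma(K_{A_t})$.

By the Chernoff bound, step $t$ uses at most $\lceil2n/q_t\rceil$ labels and $\lceil2n/(q_t\det A_t)\rceil$ pool points, except with probability $2e^{-n/4}$. By the choice of $n$, with probability at least $1-\delta$ these bounds and Lemma 4.2 hold in each of the first $T$ steps. We work on this event.

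**Number of steps.** The potential $\ln q_t$ starts at $\ln p\ge-\ln(1/\zeta)$ and is never positive. It falls by at most $1$ in each of at most $J$ axis steps. Hence
$$\sum_{\text{widening steps}}\operatorname{tr}B\le200k\Lambda.\tag{4}$$
Each term is at least $1/20$. So there are at most $4000k\Lambda$ widening steps, and the algorithm stops within $T$ steps.

**The subspace.** By (4) and $\ln\det(I+B)\le\operatorname{tr}B$, at all times
$$\ln(1/\det A)\le100k\Lambda+J\ln2=O(k\log(1/\zeta)).\tag{5}$$
All singular values of $A$ are at most $1$, so at the end $\det A\le\zeta^{\dim V}$. Thus $\dim V=O(k)$.

No step increases $\|A^\top u\|$. So at the end, every $u\in K^*$ satisfies
$$\zeta\,\operatorname{dist}(u,V)\le\|A^\top u\|\le(3/4)^{J/2}\|u\|\le\zeta^2\|u\|.$$

**Resources.** Divide the steps into $J$ blocks, each ending with an axis step. The first block starts with mass $p$, and each later block starts with mass at least $c_0/e$. Within a block, every widening step multiplies the mass by at least $e^{1/(4000k)}$. Summing the geometric series,
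$$\sum_t\frac1{q_t}=O\big(k\,(1/p+J)\big).$$
Multiplying by $O(n)=O(k^2\bar d)$ gives the label bound. By (5), the pool bound is larger by a factor $\zeta^{-O(k)}$. Since $\zeta\le p\le1/2$, it is at most $\bar d\,\zeta^{-O(k)}$. Each pool point and each matrix update takes time $\mathrm{poly}(d)$. ∎

### A.4 Facet Recovery and Test Error Analysis

Here $r=\dim V=O(k)$ and $k\le m$. Taking $C_1$ large ensures that $s$ is small and $\sqrt r\le1/(4s)$.

The polytope $P$ has at most $\binom{m+2r}r$ vertices, and each bisection takes $O(L)$ probes. So the total number of probes is at most
$$(m+1)\left[\binom{m+2r}r+O(rL)\right]\le\Big(\frac{2m}k\Big)^{O(k)}+O(mkL).\tag{6}$$
This number is also at most $2^{O(m)}L$.

*Proof of Lemma 4.3.* The law of $x_0$ is at most $\gamma/p$, and $\|\Pi_{V^\perp}u_i\|\le\zeta$. The bound on the Gaussian density and Markov's inequality show that
$$u_i\cdot x_0\ge s,\qquad|u_i\cdot\Pi_{V^\perp}x_0|\le s/2,\qquad\|\Pi_Vx_0\|\le1/(2s)$$
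hold for all $i$, except with probability
$$\frac{ms+2m\zeta/s+2s\sqrt r}p\le\frac\delta8 .$$
On this event $u_i\cdot w\ge s^2$, so $\|a_i\|\le s^{-2}$. Also $a_i\cdot w=-1$, so $\|a_i\|\ge1$.

A probe selects $x$ using only $\Pi_Vx$. Hence $u_i\cdot\Pi_{V^\perp}x$ is a centered Gaussian of variance at most $\zeta^2$. Its magnitude exceeds $\zeta/(2s)$ with probability at most $2e^{-1/(8s^2)}$. Take a union bound over the $m$ normals and the $2^{O(m)}L$ probes. Except with probability $\delta/8$, every probe satisfies
$$|u_i\cdot x-s^4u_i\cdot v|\le\zeta/s=s^6\omega\qquad\text{for all }i.$$

If $f(v)<-\omega$, then $u_i\cdot v>s^2\omega$ for all $i$, so $x$ is positive. If $f(v)>\omega$, then $u_i\cdot v<-s^2\omega$ for some $i$, so $x$ is negative. ∎

*Proof of Theorem 3.2.* By the Chernoff bound, the following hold for Step 1 except with probability $\delta/8$. It uses $O(n_0/\max\{p,\varepsilon\})$ labels. It returns $\emptyset$ only if $p<\varepsilon$, and it continues only if $p>\varepsilon/4$. In the first case we are done. Otherwise, condition on the conclusions of Theorem 3.1 and Lemma 4.3.

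**Evaluating $f$.** For $y\in[-2,2]^r$ we have $|f(y)|\le2\sqrt r\,s^{-2}\le s^{-3}$. A positive probe of $y+tw$ implies $f(y)\le t+\omega$, and a negative probe implies $f(y)\ge t-\omega$. So $f(y)$ stays within $\omega$ of the bisection interval, and
$$|\widehat f(y)-f(y)|\le2\omega.\tag{7}$$

**Finding a new facet.** We show by induction that the vectors in $\mathcal A$ are within $s^5$ of distinct vectors $a_i$. Call these $a_i$ *found*.

Let $v$ be a negative vertex, so that $f(v)\ge-\omega$. For every $i$, we have $|a_i\cdot(y-v)|\le s^5\sqrt r\le s^4$. Thus $f(y)\ge-\omega-s^4$. Every found vector satisfies $a_i\cdot v\le-s^3+s^4$, and therefore
$$a_i\cdot y\le-s^3+2s^4<f(y).$$
So the maximum at $y$ is attained by a vector $a_j$ that has not been found.

The same vector attains the maximum at every point $y+s^{10}\mathbf e_l$, unless some nonzero difference $b=a_i-a_{i'}$ has $|b\cdot y|\le s^{10}\|b\|_\infty$. Fix $b$, and condition on all coordinates of $y$ except one where $|b_l|$ is largest. The remaining coordinate is uniform on an interval of length $2s^7$, so this event has probability at most $s^3$. Over all pairs and at most $m$ rounds, the total probability is at most $m^3s^3\le\delta/8$.

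Outside this event, (7) gives
$$\|\widehat a-a_j\|\le4\sqrt r\,\omega s^{-10}\le s^5,$$
which completes the induction. At most $m$ vectors can be found, so the algorithm returns within $m+1$ rounds.

**Test error.** Let $K_V=\{x\in\mathbb R^d:a_i\cdot x\le0\text{ for all }i\}$. Two homogeneous halfspaces at angle $\theta$ disagree on mass $\theta/\pi$. Therefore
$$\gamma(K\triangle K_V)\le m\zeta,\qquad\gamma(K_V\setminus\widehat K)\le ms^5 .$$

At termination, $f\le\omega$ at every vertex of $P$, and hence on all of $P$. Take $x\in\widehat K\setminus K_V$ and put $v=s\,\Pi_Vx$. One of three cases occurs.

- $v\notin[-1,1]^r$. This has probability at most $rs^2$.
- $v$ is in the cube but not in $P$. Then $-s^2<\widehat a\cdot x\le0$ for some $\widehat a\in\mathcal A$. Since $\|\widehat a\|\ge1/2$, this has probability at most $ms^2$.
- $v\in P$. Then $0<a_i\cdot x\le\omega/s$ for some $i$. This has probability at most $m\omega/s$.

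The total error is $O(ms^2)\le\varepsilon$.

**Resources.** Finding $x_0$ takes $O(\ln(8/\delta)/p)$ labels, except with probability $\delta/8$. Since $\ln(1/\zeta)=O(L)$, Theorem 3.1 and (6) give the label bound.

Every probed point has norm at most $s^{-4}$. So a probe waits for $\Pi_Vx$ to enter a ball of radius $\zeta$ whose center has norm at most $1$. Such a ball has Gaussian measure at least $(c\zeta/\sqrt r)^r\ge\zeta^{O(k)}$. By Markov's inequality, all probes together use $(m/(\varepsilon\delta))^{O(k)}$ pool points, except with probability $\delta/8$. The vertices of $P$ can be listed by solving $\binom{m+2r}r$ linear systems. This gives the bounds on pool size and time.

The failure probabilities sum to less than $\delta$. ∎

## Appendix B: Proofs of the Lower Bounds

### B.1 The Cost of Accuracy

*Proof of Theorem 3.3(1).* We use the packing argument of Kulkarni et al. (1993). Write $x=(t,y,z)\in\mathbb R\times\mathbb R^k\times\mathbb R^{d'}$, where $d'\ge d/2$. For $b=(b_1,\dots,b_k)$ with $\|b_i\|\le1$, define
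$$K_b=\Big\{t\ge\frac1{2k}\max_i\,(y_i+b_i\cdot z)\Big\}.$$
Each defining normal is at angle at most $1/k$ from the $t$-axis. So $\gamma(K_b)\ge\frac12-\frac1{2\pi}>\frac13$.

Fix $b,b'$ and an index $i$, and put $R=20\sqrt{\ln(2k)}$. With probability at least $1/2$, all of the following hold:

- $|y_j|\le R/4$ for $j\ne i$;
- $|b_j\cdot z|\le R/4$ and $|b_j'\cdot z|\le R/4$ for all $j$;
- $|(b_i-b_i')\cdot z|\ge\|b_i-b_i'\|/2$.

Independently, $y_i\in[R,R+1]$ with probability at least $(2k)^{-O(1)}$. On these events, index $i$ attains both maxima. The two thresholds for $t$ are then bounded by an absolute constant and differ by at least $\|b_i-b_i'\|/(4k)$. Hence
$$\gamma(K_b\triangle K_{b'})\ge(2k)^{-O(1)}\max_i\|b_i-b_i'\|.$$

Let each $b_i$ range over a $\sqrt\varepsilon$-separated subset of the unit ball of size at least $\varepsilon^{-d'/2}$. For $\varepsilon\le(2k)^{-C}$, this gives at least $\varepsilon^{-kd/4}$ targets at pairwise distance above $2\varepsilon$.

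Once its pool and random bits are fixed, the learner has at most $2^Q$ outputs. Each output is accurate for at most one target. Averaging over the targets gives $2^Q\ge0.9\,\varepsilon^{-kd/4}$. ∎

### B.2 The Cost of a Hidden Facet

*Proof of Theorem 3.3(2).* Let $j=\lfloor(k-1)/2\rfloor$, and use coordinates $(t,y)\in\mathbb R\times\mathbb R^j$. For $\sigma\in\{\pm1\}^j$, define
$$K_0=\{\|y\|_\infty\le4jt\},\qquad K_\sigma=K_0\cap\{\sigma\cdot y\le2j^2t\}.$$
These cones lie in $\mathcal C(k,k)$. The angles between their defining normals and the $t$-axis sum to at most $1$, so their masses exceed $1/3$.

The set $K_0\setminus K_\sigma$ contains every point with $4jt\in[1,3/2]$ and $\sigma_iy_i\in(3/4,1)$ for all $i$. Its mass is therefore at least $2^{-O(k)}$, which exceeds $2\varepsilon$.

A fixed point lies in $K_0\setminus K_\sigma$ only if $\sigma\cdot y>\frac j2\|y\|_\infty$. For uniform $\sigma$, Hoeffding's inequality bounds the probability of this by $e^{-j/8}$.

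Run the learner on $K_0$ and on $K_\sigma$ with the same pool and random bits. The two runs differ with probability at most $Qe^{-j/8}$. Both succeed with probability at least $0.8$, and then they must differ. Hence $Q\ge0.8\,e^{j/8}$. ∎

### B.3 The Cost of a Rare Positive Class

*Proof of Theorem 3.3(3).* We follow the strategy of Diakonikolas et al. (2024), with a thin wedge in place of a biased halfspace. Draw $u,v\sim\mathcal N(0,I/d)$ independently, and let
$$K=\{x:\ |v\cdot x|\le4p\,(u\cdot x)\}.$$

Given $u$ and $v$, the ratio $(v\cdot x)/(u\cdot x)$ is Cauchy. For large $d$, its location and scale are within $0.01$ of $0$ and $1$ with probability at least $0.99$. The mass of $K$ is half the probability that this ratio lies in $[-4p,4p]$. For small $p$, the mass is then in $[p,2p]$.

**A learner can find many positives.** Let $\ell=\lfloor c'd/\ln N\rfloor$ for a small constant $c'$. By assumption, $\ell$ exceeds any prescribed constant.

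If the output has error at most $p/2$, then $\gamma(\widehat K)\ge p/2$ and $\gamma(K\mid\widehat K)\ge1/2$. Extend the learner by drawing $\lceil16\ell/p\rceil\le N$ more points and querying the first $4\ell$ that lie in $\widehat K$. With overall probability at least $3/4$, the extended learner finds $\ell$ positives. It uses at most $Q'=Q+4\ell$ queries and a pool of $2N$ points.

**Fixing the pool.** An $\ell\times d$ Gaussian matrix with $\ell\le d/16$ has all singular values in $[\sqrt d/2,2\sqrt d]$, except with probability $2e^{-d/32}$ (Vershynin, 2012, Corollary 5.35). By a union bound, with probability at least $0.99$ this holds for every $\ell$ points of the pool.

We can therefore fix such a pool, and the random bits, so that $\ell$ positives are found with probability at least $1/2$ over $(u,v)$. We may assume that no point is queried twice.

**Counting.** The learner is now deterministic. The positions of its first $\ell$ positive answers determine the points that received them. So there are at most $\binom{Q'}\ell$ possible tuples $(x_1,\dots,x_\ell)$.

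Fix one tuple. The Gaussian vector $(v\cdot x_i)_i$ has covariance at least $I/4$, so its density is at most $1$. The sum $\sum_i(u\cdot x_i)^2$ is stochastically dominated by $4\chi^2_\ell$. By the inequality of arithmetic and geometric means, and $\mathbb E(\chi_\ell^2)^\ell\le(3\ell)^\ell$,
$$\Pr(x_1,\dots,x_\ell\in K)\le\mathbb E\prod_i8p\,|u\cdot x_i|\le(16p)^\ell\,\mathbb E(\chi_\ell^2/\ell)^{\ell/2}\le(28p)^\ell .$$

Thus $1/2\le(28e\,pQ'/\ell)^\ell$, which gives $Q'\ge\ell/(200p)$. For $p\le1/1600$, we conclude that
$$Q\ge\frac{\ell}{400p}=\Omega\Big(\frac d{p\log N}\Big).$$
∎
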